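\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\uu}{\bm{u}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\dir}{\bm{\xi}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\Cs}{\mathtt{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{Equilibration of Coordinating Best-Responders\\ Mixed with General Update Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

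\begin{document}
\maketitle

\begin{abstract}
Networks of coordinating best-responders equilibrate in whatever order the agents revise. Hasheminejad and Ramazi asked whether this remains true when some agents imitate instead, and treated sparse trees by counting ``sections''. We consider, in place of imitation, any rule that depends on the agent's strategy and on its neighbors' strategies and utilities, and whose switches survive small perturbations of those utilities. We prove that the best-responders settle on every network and under every persistent activation sequence if and only if the rule is a \emph{better response}: it never lowers the number of agreeing neighbors plus a fixed bias. The section count, extended to general graphs and corrected by the biases, is then nonincreasing. This holds for two strategies, and for more when the games are pure coordination games up to intrinsic values of the strategies. With three or more strategies, the failure does not depend on the activation order: for every \emph{decisive} rule (roughly, one without inertia) that is not a better response, some network has a state from which no equilibrium can be reached. For imitation, the boundary lies between degrees two and three. Every network whose branching agents are best-responders equilibrates, whereas imitators of degree three can prevent equilibration even if all agents have the same payoff matrix.
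\end{abstract}

\emph{Keywords.} Decision making, best-response, imitation, coordination game, potential function, convergence.

\section{Introduction}
The members of a population rarely all decide in the same way. Some optimize against their neighbors, some copy a successful neighbor, and others follow an aspiration level or a trusted friend. Most convergence theorems nevertheless concern a single update rule. With two strategies, networks of coordinating best-responders equilibrate under every persistent activation sequence \cite{pnas}. So do networks of opponent-coordinating imitators who include themselves in the comparison \cite{lower}. The potential functions behind these theorems are different, so neither covers a population containing both kinds of agents.

Mixtures have been studied in well-mixed populations \cite{le,aghaeeyan} and in networks of coordinating and anti-coordinating best-responders \cite{arditti}. For networks of coordinating imitators and best-responders with two strategies, Sakhaei, Maleki and Ramazi \cite{sakhaei} proved almost sure equilibration under random activation. Their argument rests on a monotonicity property that, as they showed, can fail with three strategies. Hasheminejad and Ramazi \cite{source} considered arbitrary persistent activation. They showed that on a linear graph the number of sections, i.e., maximal runs of agents with the same strategy, does not increase, and went on to rings, starlikes and sparse trees. They left open whether general networks have a potential function. Behind this lies a broader question: \emph{which update rules can be added to a population of best-responders without destroying equilibration?}

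We answer this for all local rules whose switches survive small perturbations of the observed utilities. The best-responders are guaranteed to settle exactly when every added rule is a better response with a fixed bias, and then a biased section count never increases (Theorem~\ref{th:main}). So no other potential function can give this guarantee for a larger class of rules. With three or more strategies, a decisive rule that fails the test can make every equilibrium unreachable, even in a pure coordination game (Theorem~\ref{th:trap}). In particular, the almost sure equilibration of imitators and best-responders in \cite{sakhaei} does not extend beyond two strategies. For imitation we also obtain the exact degree at which equilibration is lost (Corollary~\ref{cor:imitation}).

Sufficiency is the usual potential argument for threshold networks, as in \cite{pnas}. Our contribution is necessity: we turn any violation of the test into a self-sustained fluctuation, using only identical best-responders on an undirected, unweighted graph. Converse results of a similar spirit are known for passivity in feedback systems and population games \cite{khong,mabrok,abdelraouf}, and for potentials in cost sharing \cite{gmw}. Our first step is the cyclic monotonicity argument of Afriat and Rochet \cite{afriat,rochet}. The image of a ``money pump'' comes from decision theory and was applied to imitators in two-player games in \cite{duersch}. The way our ring passes through three strategies is inspired by the directed three-color cycle without an equilibrium of Apt, Simon and Wojtczak \cite{apt}.

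\section{Model}
The agents are the nodes of a finite simple undirected network $(\N,\E)$ without isolated nodes. Agent $i$ has neighbors $\N_i$ and degree $d_i$, and plays a strategy $x_i$ from a set $\St=\{\A,\B,\ldots\}$ of size $q\ge2$. At the \emph{state} $\x=[x_i]$, it has $n^i_s$ neighbors playing $s$ and earns the \emph{utility} $u_i(\x)=\sum_{j\in\N_i}\pi^i_{x_ix_j}$. Every payoff matrix satisfies
\begin{equation}\label{eq:coord}
\min_s\pi^i_{ss}>\max_{s\ne t}\pi^i_{st}.
\end{equation}
For $q=2$ nothing else is assumed, as in \cite{source}. For $q\ge3$ we also assume that $\pi^i_{st}=\rho^i_s+\omega_i\mathbf 1[s=t]$, where $\rho^i_s$ is the intrinsic value of $s$. A \emph{pure coordination} matrix has equal diagonal entries and equal off-diagonal entries. We use two properties:
\begin{enumerate}[label=(P\arabic*),nosep]
\item The utility of agent $i$ from playing $s$ is a strictly increasing affine function $\varphi_i(s,\cdot)$ of $n^i_s$.
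\item There is $\bm h^i\in\mathbb R^\St$ such that the utilities of agent $i$ from the strategies $s$ are ordered as the numbers $n^i_s+h^i_s$.
\end{enumerate}
Both are immediate for $q\ge3$, and for $q=2$ they follow from \eqref{eq:coord} and $n^i_\A+n^i_\B=d_i$.

One agent is active at each time. An active \emph{best-responder} keeps its strategy if that strategy maximizes its utility, and otherwise switches to a maximizer. A \emph{stubborn} agent never switches. Other agents follow rules of the following kind.

\begin{definition}[Update rule]\label{def:rule}
An \emph{update rule of degree $d$} is a map $f:\St\times\St^d\times\mathbb R^d\to\St$. A \emph{follower} of $f$ has $d$ neighbors, listed in a fixed order. If it is active, plays $s$, and its neighbors have the strategy \emph{profile} $\sg$ and the utilities $\uu$, it updates to $f(s,\sg,\uu)$. We require that $\{\uu: f(s,\sg,\uu)=t\}$ be open for all $\sg$ and all $s\ne t$.
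\end{definition}

The last requirement says that an exact tie between utilities is never the reason for a switch. The rule may treat its neighbors and the strategies unequally, and need not be monotone. For a given payoff matrix it may also use the agent's own utility, which is determined by $s$ and $\sg$. We write $n_s(\sg)$ for the number of entries of $\sg$ equal to $s$.

\begin{definition}[Better response]
A rule $f$ is a \emph{better response} if there is a \emph{bias} $\bm h\in\mathbb R^\St$ such that
\begin{equation}\label{eq:better}
f(s,\sg,\uu)=t\quad\Longrightarrow\quad n_t(\sg)+h_t\ \ge\ n_s(\sg)+h_s .
\end{equation}
\end{definition}

The bias need not be related to the follower's payoffs. For $q=2$, \eqref{eq:better} asks for a threshold $\theta$ such that the agent switches to $\A$ only if $n_\A\ge\theta$, and to $\B$ only if $n_\A\le\theta$.

\begin{definition}[Decisive rule]
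Let $D(\sg)$ be the set of strategies $r$ for which there is some $\uu$ with $f(s,\sg,\uu)=r$ for all $s$. The rule $f$ is \emph{decisive} if, for every $\sg$, the set $D(\sg)$ is nonempty and contains every strategy to which $f$ ever switches at the profile $\sg$.
\end{definition}

By openness, $f$ is decisive whenever, for each $\sg$, the value $f(s,\sg,\uu)$ is independent of $s$ for a dense set of $\uu$.

\begin{example}\label{ex:imitation}\textbf{[Imitation]}
An \emph{imitator} adopts $t$ if all of its highest-earning neighbors play $t$, and keeps its strategy if they disagree. For $q=2$ this is the rule of \cite{source}. It is decisive, as $D(\sg)$ is the set of strategies appearing in $\sg$. For $d\le2$ it is a better response with $\bm h=0$, since a switch from $s$ to $t$ implies $n_t\ge1\ge n_s$. For $d\ge3$ it is not. A single $\B$-playing neighbor can prevail over $d-1$ neighbors playing $\A$, and vice versa, and adding the two instances of \eqref{eq:better} gives $2\ge2(d-1)$.
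\end{example}

\begin{example}\textbf{[Rational imitation]}
An agent that copies its highest-earning neighbors only when this raises its own utility, in the spirit of \cite{govaert}, follows a better response by (P2).
\end{example}

A \emph{family} $\F$ is any set of pairs consisting of a rule and a payoff matrix. In a \emph{mixed $\F$-network}, each agent is either a best-responder or a follower whose rule and matrix form a pair in $\F$. An \emph{equilibrium} is a state at which no agent would switch if active. An activation sequence is \emph{persistent} if it contains every agent infinitely often. A network \emph{equilibrates} if it reaches an equilibrium from every initial state under every persistent sequence. It \emph{equilibrates almost surely} if it does so with probability one when the active agents are drawn independently and uniformly; equivalently, if an equilibrium is reachable from every state. Finally, $\F$ \emph{equilibrates (almost surely) on its own} if every network of $\F$-followers and stubborn agents does.

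\section{Equilibration results}
Given biases $\bm h^i$, define
\[
\Phi(\x)=\bigl|\{\{i,j\}\in\E: x_i\ne x_j\}\bigr|-\sum_{i\in\N}h^i_{x_i}.
\]
On a linear graph with zero biases, $\Phi+1$ is the number of sections.

\begin{theorem}[Arbitrary activation]\label{th:main}
Let $q\ge2$. For every family $\F$, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item In every mixed $\F$-network, from every initial state and under every persistent activation sequence, the best-responders switch only finitely often.
\item Every rule in $\F$ is a better response.
\item Every mixed $\F$-network has biases for which $\Phi$ never increases, and decreases whenever a best-responder switches.
\end{enumerate}
If they hold, the best-responders make at most $q(2q-1)|\E|$ switches in total. Moreover, all mixed $\F$-networks equilibrate if and only if $\F$ equilibrates on its own and (b) holds.
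\end{theorem}

Given (b), equilibration on its own concerns only ties. It is automatic if every switch satisfies \eqref{eq:better} strictly.

\begin{theorem}[Random activation]\label{th:trap}
Let $q\ge3$, and let $f$ be a decisive rule that is not a better response. Then there is a network of followers of $f$ and best-responders, the latter sharing one pure coordination matrix, with a state from which no activation sequence leads to an equilibrium. Moreover, for a family $\F$ of decisive rules, all mixed $\F$-networks equilibrate almost surely if and only if $\F$ equilibrates almost surely on its own and every rule in $\F$ is a better response.
\end{theorem}

As in \cite{source}, an agent of degree at least three is called \emph{branching}.

\begin{corollary}[Imitation]\label{cor:imitation}
Consider networks of imitators and best-responders.
\begin{enumerate}[label=(\alph*),nosep]
\item Every network whose branching agents are best-responders equilibrates.
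\item For every $d\ge3$ there is a network whose imitators all have degree $d$ and that does not equilibrate when all agents share any one pure coordination matrix. If $q\ge3$, it can be chosen to have a state from which no equilibrium is reachable.
\end{enumerate}
\end{corollary}

The idea behind necessity is as follows. A follower that violates \eqref{eq:better} can be led around a cycle of observations over which its own switches create disagreements on balance. Best-responders can only remove disagreements. We build a ring of best-responders that presents this cycle to many followers at once, and that keeps turning by removing exactly the disagreements they create. We first find the cycle, then schedule the motion of the ring, and then realize the schedule in a network.

\subsection{Pumps}
\begin{definition}[Pump]
A \emph{pump} for a rule $f$ of degree $d$ is a cyclic sequence $(r^l,\sg^l,\uu^l)\in\St\times\St^d\times\mathbb R^d$, $l=1,\ldots,K$, such that for all $l$ (modulo $K$) the profiles $\sg^l$ and $\sg^{l+1}$ differ in at most one entry, either $r^l=r^{l-1}$ or $f(r^{l-1},\sg^l,\uu^l)=r^l$, and
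\begin{equation}\label{eq:pump}
\sum_{l=1}^K\gamma_l\ge1,\qquad\text{where }\gamma_l=n_{r^l}(\sg^{l+1})-n_{r^l}(\sg^l).
\end{equation}
The pump is \emph{forced} if $f(s,\sg^l,\uu^l)=r^l$ for all $s$ and $l$.
\end{definition}

The strategies $r^l$ of a pump are not all equal, since otherwise the sum in \eqref{eq:pump} would telescope to zero.

\begin{lemma}\label{lem:pump}
A better response of degree $d$ has a bias with entries in $[-(q-1)d,0]$. A rule that is not a better response has a pump, and if it is decisive, it has a forced pump.
\end{lemma}
\begin{proof}
Form a digraph on $\St$ with an arc $s\to t$ of length $n_t(\sg)-n_s(\sg)\ge-d$ whenever $f(s,\sg,\uu)=t\ne s$ for some $\uu$. By Lemma~\ref{lem:paths}, $f$ is a better response if and only if this digraph has no negative cycle, and the bias can then be taken in the stated range.

Suppose $s_0\to s_1\to\dots\to s_m=s_0$ is a negative cycle whose $i$th arc comes from $(\bm\tau^i,\bm v^i)$. List the triples $(s_i,\bm\tau^i,\bm v^i)$ cyclically. Between the $i$th and the next, insert triples with strategy $s_i$ and arbitrary utilities whose profiles lead from $\bm\tau^i$ to $\bm\tau^{i+1}$ one entry at a time. This is a pump, because
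\[
\sum_l\gamma_l=\sum_i\bigl[n_{s_i}(\bm\tau^{i+1})-n_{s_i}(\bm\tau^i)\bigr]=-\sum_i\bigl[n_{s_i}(\bm\tau^i)-n_{s_{i-1}}(\bm\tau^i)\bigr]\ge1 .
\]

Now let $f$ be decisive and have no forced pump. We show that it is a better response. Call two profiles adjacent if they differ in one entry. Form a digraph on $\St^d$ with an arc $\sg\to\sg'$ of length $n_r(\sg)-n_r(\sg')$ for all adjacent $\sg,\sg'$ and all $r\in D(\sg)$. A negative cycle would give a forced pump. So Lemma~\ref{lem:paths} provides a function $V$ with
\begin{equation}\label{eq:V}
V(\sg')-V(\sg)\ge n_r(\sg')-n_r(\sg)\qquad\text{for adjacent }\sg,\sg'\text{ and }r\in D(\sg).
\end{equation}
Since every $D(\sg)$ is nonempty, $|V(\sg')-V(\sg)|\le1$ for adjacent profiles. Put $h_s=V(s,\ldots,s)-d$. The profile $\sg$ is $d-n_s(\sg)$ changes away from $(s,\ldots,s)$, so
\begin{equation}\label{eq:Vlower}
V(\sg)\ge n_s(\sg)+h_s\qquad\text{for all }s.
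\end{equation}
Let $r\in D(\sg)$, and obtain $\sg'$ by changing one entry of $\sg$ to $r$. By \eqref{eq:V}, $V(\sg')=V(\sg)+1$. By \eqref{eq:V} in the reverse direction, each $r'\in D(\sg')$ satisfies $n_{r'}(\sg)-n_{r'}(\sg')\le-1$, so $D(\sg')=\{r\}$. Repeating this until $(r,\ldots,r)$ is reached gives $V(\sg)=n_r(\sg)+h_r$. Every switch at $\sg$ is to some $r\in D(\sg)$, so \eqref{eq:Vlower} yields \eqref{eq:better}.
\end{proof}

\subsection{The schedule}
Fix a pump and put $\varepsilon=1/(2K)$. By openness there is $\delta>0$ such that every switch that $f$ makes at $(\sg^l,\uu^l)$ is also made at $(\sg^l,\uu)$ when $\|\uu-\uu^l\|_\infty\le3\delta$. Choose $\alpha\in\mathbb R$ so low that
\[
v^l_j=\lceil(u^l_j-\alpha)/\delta\rceil\ge5\qquad\text{for all }l\text{ and }j=1,\ldots,d.
\]

The $j$th neighbor of a follower will be a best-responder called a \emph{probe of class $j$}. It is steered by a \emph{field} $\z^j\in\mathbb R^\St$ whose entries sum to zero. Up to an additive constant, $z^j_s$ will be the number of its non-follower neighbors playing $s$, in units of its number of follower neighbors. A field in the convex, relatively open set
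\[
H_s=\{\z: z_s>z_t+1\text{ for all }t\ne s\}
\]
therefore holds the probe at $s$, whatever the followers play. Let $\y^{l,j}\in H_{\sigma^l_j}$ be the field with entry $v^l_j$ at $\sigma^l_j$ and all other entries equal.

Let $\e_s$ denote the unit vectors. A \emph{move} shifts one field along a segment by $w\dir$, where $w\ge0$ is rational and the \emph{direction} is $\dir=\e_b-\e_a$ for some $a\ne b$. Any two rational points of $H_s$ can be joined by moves inside $H_s$: write their difference as a sum of moves, divide each by a large integer, and repeat the resulting list that many times.

Let $\bm g^j=\sum_{t\ne\sigma^1_j}(\e_{\sigma^1_j}-\e_t)$ and let $\Lambda$ be a large integer. The fields start at $\z^j=\y^{1,j}+\Lambda\bm g^j$. The \emph{first lap} is the following list of moves.
\begin{enumerate}
\item \emph{Opening.} Bring each $\z^j$ to $\y^{1,j}$ by the $q-1$ moves $\Lambda(\e_t-\e_{\sigma^1_j})$.
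\item \emph{Stages $l=1,\ldots,K$.} Stage $l$ starts with $\z^j=\y^{l,j}$ for all $j$. Suppose that $\sg^{l+1}$ differs from $\sg^l$ in entry $j$, which changes from $s$ to $t$. Let $\z^*$ be the field with
\begin{equation}\label{eq:critical}
z^*_t-z^*_s=\varepsilon-\gamma_l
\end{equation}
and, if $q\ge3$, with $z^*_s=v^l_j$ and all entries outside $\{s,t\}$ equal. Bring $\z^j$ inside $H_s$ to $\z^*-2(\e_t-\e_s)$. Then make the move $2(\e_t-\e_s)$ twice. The first of these is the \emph{pull} and the second is the \emph{lock}. Finally, whether or not an entry changes, bring each $\z^i$ inside $H_{\sigma^{l+1}_i}$ to $\y^{l+1,i}$.
\item \emph{Closing.} Undo the opening moves.
\end{enumerate}
The stages are well defined: since $|\gamma_l|\le1$ and $\varepsilon\le1/2$, the pull starts in $H_s$ and the lock ends in $H_t$. The first lap returns all fields to their starting values. The \emph{second lap} undoes the moves of the first, \emph{in the same order}.

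The part of the first lap from a pull to its lock, both included, is a \emph{window} of class $j$. The \emph{scheduled strategy} of class $j$ is initially $\sigma^1_j$, and changes from $s$ to $t$ immediately before each lock of that class. The second lap has no pulls, locks or windows, and the scheduled strategy is $\sigma^1_j$ throughout it.

If the $k$th move $w_k\dir_k$ of the first lap acts on class $j$ while its scheduled strategy is $s$, put
\[
p_k=w_k\langle\dir_k,\ \e_s-\e_{\sigma^1_j}\rangle .
\]

\begin{lemma}\label{lem:schedule}
For large $\Lambda$ the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item In both laps, outside the windows of class $j$, the field $\z^j$ lies in $H_s$, where $s$ is the scheduled strategy. In a window from $s$ to $t$, its entries at $s$ and $t$ exceed all the others by more than $1$.
\item $\sum_kp_k\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
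(a) In a window with $q\ge3$, the entries at $s$ and $t$ are at least $2$ and the others are negative. The rest of each stage satisfies the claim by construction. In the opening and closing of either lap, $\z^j$ equals $\y^{1,j}$ plus a nonnegative combination of the vectors $\e_{\sigma^1_j}-\e_t$, so it lies in $H_{\sigma^1_j}$. Where the stages of the first lap have the field $\z$, the second lap has $2\y^{1,j}+2\Lambda\bm g^j-\z$. These $\z$ form a bounded set independent of $\Lambda$, so this field lies in $H_{\sigma^1_j}$ for large $\Lambda$.

(b) Consider the sum over $j$ of the entry of $\z^j$ at the scheduled strategy of class $j$. It has the same value at both ends of the first lap. The $k$th move changes it by $w_k\langle\dir_k,\e_s\rangle$. A change of scheduled strategy in stage $l$ changes it by $\varepsilon-\gamma_l$, by \eqref{eq:critical}, and stages without such a change have $\gamma_l=0$. Hence $\sum_kw_k\langle\dir_k,\e_s\rangle\ge\sum_l\gamma_l-K\varepsilon\ge1/2$. The terms involving $\e_{\sigma^1_j}$ cancel, because the moves of each class sum to zero.
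\end{proof}

By Lemma~\ref{lem:idle}, we can insert \emph{idle} moves, with $w_k=p_k=0$, so that the number $L\ge5$ of moves in a lap is odd, the first and last moves are idle, no two non-idle moves are consecutive, and:
\begin{itemize}[nosep]
\item if $q=2$, the first two moves have opposite directions, as do the last two;
\item if $q\ge3$, then $\langle\dir_k,\dir_{k+1}\rangle=1$ for $k<L$, and $\langle\dir_L,-\dir_1\rangle=1$.
\end{itemize}
We call the moves of the two laps \emph{steps} and number them modulo $2L$, so that $\dir_{k+L}=-\dir_k$. If $\dir_k=\e_b-\e_a$, then $a$ is the \emph{old} and $b$ the \emph{new} strategy of step $k$. For $q\ge3$ we have
\begin{equation}\label{eq:twist}
\langle\dir_k,\dir_{k+1}\rangle=1\qquad\text{for all steps }k .
\end{equation}

\subsection{The network}
There will be $L$ \emph{teams} of best-responders, numbered modulo $L$. Team $k$ makes steps $k$ and $k+L$, by its members switching from the old to the new strategy.

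Arrange the teams in a ring, and write $k^-$ and $k^+$ for the predecessor and successor of team $k$. For $q\ge3$, use the order $1,\ldots,L$ and put $\kappa=1$. For $q=2$, list first the teams that go from $\A$ to $\B$ in the first lap and then the others, each group in increasing order, and put $\kappa=2$. In the latter case, whenever a team makes a step, its predecessor plays the new strategy of that step and its successor plays the old one. Within each group this is clear. At the two junctions it holds because each group begins among the first two moves and ends among the last two.

Choose a positive integer $M$ such that all $Mw_k$ are even integers and $M$ times each starting field is integral. Take it so large that $2L/M<\varepsilon$, that the inequalities of Lemma~\ref{lem:schedule}(a) hold with $1+2L/M$ in place of $1$, and that
\[
c_1=\tfrac M2\sum_kp_k-L\ \ge\ 0 .
\]
Put $c_k=0$ for the other teams. The team sizes $m_k$ are defined by $m_1=N$ and
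\begin{equation}\label{eq:sizes}
\kappa\,(m_{k^-}-m_{k^+})=2+2c_k-Mp_k,\qquad k=1,\ldots,L,
\end{equation}
where $N$ is an even integer, large in terms of all the preceding constants. The right-hand sides are even and sum to zero. As $L$ is odd, the pairs $(k^-,k^+)$ form a single cycle through all the teams. So \eqref{eq:sizes} has an integer solution, and the differences $m_k-N$ do not depend on $N$.

The network and its initial state are as follows. All agents except the followers are best-responders with a common pure coordination matrix, so they maximize their number of agreeing neighbors.
\begin{itemize}
\item \emph{Cells.} There are $N$ cells, each with one probe of each class and $M$ followers of $f$. A follower is adjacent exactly to the $d$ probes of its cell, in the order of their classes. Initially, the probes of class $j$ play $\sigma^1_j$ and the followers play $r^K$.
\item \emph{Teams.} Team $k$, $1\le k\le L$, has $m_k$ members, who initially play the old strategy of step $k$. Consecutive teams in the ring are completely joined. Team $1$ carries a $c_1$-regular graph, and the other teams have no internal edges. If move $k$ acts on class $j$, each member of team $k$ is joined to $Mw_k$ probes of that class, spread as evenly as possible. Since $m_k/N\to1$, the number of neighbors of such a probe in team $k$ is within $1$ of $Mw_k$.
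\item \emph{Anchors.} An anchor is a node of a private triangle of agents with the same strategy, and has one neighbor outside the triangle. The triangle never switches. Each probe of class $j$ receives anchors so that initially exactly $M(C+z^j_s)$ of its non-follower neighbors play $s$, for every $s$, where $C$ is a large integer. Each team member receives so many anchors playing its old and new strategies that no third strategy is ever a best response for it. The difference between these two numbers is fixed below.
\end{itemize}
All probes have degree $M(qC+1)$. We can thus choose the common matrix, with diagonal entries exceeding the others by $\delta/M$, so that a probe with $n$ agreeing neighbors earns
\begin{equation}\label{eq:utility}
\alpha+\delta\,(n/M-C).
\end{equation}
The followers' matrices play no role, since only best-responders are adjacent to them.

\begin{lemma}\label{lem:probe}
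Suppose that the teams have completed the steps before $k$ and begun none after $k$. For each probe of class $j$ there is a point $\z$ on the path of $\z^j$ during step $k$ such that, for all $s$, its number of non-follower neighbors playing $s$ is within $L$ of $M(C+z_s)$. One may take the initial (final) point if none (all) of its neighbors in team $k$ have made the step. Moreover:
\begin{enumerate}[label=(\alph*),nosep]
\item Outside the windows of class $j$, its unique best response is the scheduled strategy. In a window from $s$ to $t$, its best responses lie in $\{s,t\}$, and at the final point of the lock its unique best response is $t$.
\item If it plays $s=\sigma^l_j$ and $z_s=v^l_j$, its utility is within $3\delta$ of $u^l_j$.
\item If $\z=\z^*$ in the window of stage $l$ and all followers of its cell play $r^l$, its unique best response is $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
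The counts are exact initially, and each of the $L$ teams contributes an error of at most $1$. The followers add between $0$ and $M$ to each count, so (a) follows from Lemma~\ref{lem:schedule}(a) and the choice of $M$. For (b), use \eqref{eq:utility}: the followers, the error $L<M$, and the rounding in $v^l_j$ each contribute at most $\delta$. In (c), the followers contribute $M(\mathbf 1[r^l=t]-\mathbf 1[r^l=s])=M\gamma_l$ to $n_t-n_s$. By \eqref{eq:critical}, $n_t-n_s\ge M\varepsilon-2L>0$.
\end{proof}

The \emph{advantage} of a member of team $k$ for step $k$ is its number of neighbors playing the new strategy minus its number playing the old one. The \emph{reference situation} of step $k$ is the one in which the earlier steps are complete, step $k$ has not begun, and the probes play the strategies scheduled for step $k$. We fix the difference between the anchor numbers of each team member so that its reference advantage in the first lap is $1$.

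\begin{lemma}\label{lem:advantage}
The reference advantage is $1$ for all $2L$ steps.
\end{lemma}
\begin{proof}
Add the reference advantages of a member for steps $k$ and $k+L$, where $1\le k\le L$. The anchors cancel. The member's own team contributes $-2c_k$, and its probes contribute $Mp_k$. Each member of team $k^-$ contributes $\kappa$ and each member of team $k^+$ contributes $-\kappa$. For $q=2$ this follows from the observation made when the ring was defined, and for $q\ge3$ these contributions are $\langle\dir_k,\dir_{k-1}\rangle=1$ and $-\langle\dir_k,\dir_{k+1}\rangle=-1$. By \eqref{eq:sizes}, the sum is $2$.
\end{proof}

\subsection{Fluctuations}
\begin{proposition}[Cycle]\label{prop:cycle}
For every $q\ge2$ and every pump, the network above has a periodic persistent activation sequence under which all team members switch infinitely often.
\end{proposition}
\begin{proof}
We describe one period. First activate the agents of all anchor triangles and all probes. None of them switches, by Lemma~\ref{lem:probe}(a). Then, for $k=1,\ldots,2L$, activate the members of team $k$ one after another, with two kinds of insertions in the first lap:
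\begin{itemize}[nosep]
\item At the start of stage $l$, if $r^l\ne r^{l-1}$, activate all followers. By Lemma~\ref{lem:probe}(b) and the choice of $\delta$, each switches from $r^{l-1}$ to $r^l$.
\item Immediately before a lock, activate all probes of its class. They switch to $t$ by Lemma~\ref{lem:probe}(c).
\end{itemize}
By induction, each step begins in its reference situation. The members then have advantage $1$, and switches of their teammates can only raise it, so they all switch. After $2L$ steps the network is back in its initial state. Since the $r^l$ are not all equal, every agent has been active.
\end{proof}

With three strategies, the ring performs the steps in order whatever the activation sequence. The reason is that a reference advantage of exactly $1$ makes each team wait for the last member of the preceding team.

\begin{proposition}[Trap]\label{prop:trap}
If $q\ge3$ and the pump is forced, no equilibrium is reachable from the initial state.
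\end{proposition}
\begin{proof}
By \eqref{eq:twist} and Lemma~\ref{lem:advantage}, at any reachable state the advantage of a member of team $k$ for step $k$ is
\begin{equation}\label{eq:adv}
1-\nu^-+\nu^++2\nu^0+\eta .
\end{equation}
Here $\nu^-$ counts the members of team $k-1$ playing the old strategy of step $k-1$, and $\nu^+$ counts the members of team $k+1$ playing the new strategy of step $k+1$. The number $\nu^0$ counts the member's neighbors in its own team playing the new strategy of step $k$. Finally, $\eta$ is the sum over its probes $i$ of $\langle\dir_k,\e_{x_i}-\e_{\bar s}\rangle$, where $\bar s$ is their scheduled strategy for step $k$. Note that $\eta\ge0$ for a pull, $\eta\le0$ for a lock, and $\eta=0$ for an idle step.

Say that a state is \emph{at step $k$} if the anchor triangles are as they were initially and:
\begin{enumerate}[label=(\roman*),nosep]
\item the steps before $k$ are complete, none after $k$ has begun, and some member of team $k$ still plays the old strategy of step $k$;
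\item all probes play their scheduled strategies, except that if $k$ lies in a window from $s$ to $t$, the probes of that class may play either $s$ or $t$;
\item if $k$ is a lock, every probe of its class whose neighbors in team $k$ all play $t$ also plays $t$.
\end{enumerate}
Nothing is required of the followers. The initial state is at step $1$.

\emph{Statement 1. A switch from a state at step $k$ leads to a state at step $k$ or $k+1$.}

We first show that only team $k$ can switch among the teams.
\begin{itemize}[nosep]
\item For step $k+1$ we have $\nu^-\ge1$ and $\nu^+=\nu^0=0$. Since non-idle steps are not consecutive, (ii) gives $\eta=0$ unless step $k+1$ is a lock. So $\eta\le0$, the advantage is at most $0$, and team $k+1$ stays.
\item For step $k-1$ we have $\nu^-=0$, and $\eta=0$ unless that step is a pull. So the advantage is at least $1$, and team $k-1$ does not go back.
\item For the steps $k'=k+2,\ldots,k+L-2$ we have $\nu^-=m_{k'-1}$ and $\nu^+=\nu^0=0$, while $|\eta|$ is bounded independently of $N$. The advantage is negative for large $N$.
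\end{itemize}
A switch of a probe preserves (ii) and (iii) by Lemma~\ref{lem:probe}(a), and a switch of a follower affects no condition.

It remains to consider team $k$. If $k$ is a lock, the team has no internal edges, because move $1$ is idle. So \eqref{eq:adv} becomes
\begin{equation}\label{eq:lock}
1-2\cdot(\text{number of the member's probes playing }s).
\end{equation}
A member therefore switches to $t$ only when all of its probes play $t$. This preserves (iii), and when the last member switches, all probes of the class play $t$, which is (ii) for step $k+1$. If $k$ is not a lock, a switch in team $k$ preserves (ii), also when it completes the step. If it completes the step and $k+1$ is a lock, then (iii) holds vacuously, since each probe of the class has a neighbor in team $k+1$, playing $s$. This proves Statement 1.

\emph{Statement 2. No state at step $k$ is an equilibrium.}

Take a member of team $k$ playing the old strategy. If $k$ is not a lock, then $\nu^-=0$ and $\eta\ge0$, so the member tends to switch.

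Let $k$ be the lock of stage $l$, and suppose the state is an equilibrium. By \eqref{eq:lock}, the member has a probe $i$ playing $s$. By \eqref{eq:lock} again, every neighbor of $i$ in team $k$ has a negative advantage and hence plays $s$. So Lemma~\ref{lem:probe} applies to $i$ with $\z=\z^*$, where $z^*_s=v^l_j$. Every other probe in the cell of $i$, say of class $j'$, plays $\sigma^l_{j'}$ and has the field $\y^{l,j'}$. By Lemma~\ref{lem:probe}(b), the followers of this cell observe $\sg^l$ and utilities within $3\delta$ of $\uu^l$. As the pump is forced, any of them not playing $r^l$ would tend to switch, so they all play $r^l$. Then probe $i$ tends to switch by Lemma~\ref{lem:probe}(c), a contradiction.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{th:main}]
The implication (a)$\Rightarrow$(b) follows from Lemma~\ref{lem:pump} and Proposition~\ref{prop:cycle}, and (c)$\Rightarrow$(a) holds because there are finitely many states.

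Assume (b). Give each follower a bias as in Lemma~\ref{lem:pump}. For a best-responder, take the bias of (P2) and replace the fractional parts of its entries by multiples of $1/q$ in $[0,1)$, keeping their order and ties. This preserves (P2). The entries differ by less than $d_i$, since by \eqref{eq:coord} a strategy played by all neighbors is the unique best response. When agent $i$ switches from $s$ to $t$, the function $\Phi$ changes by
\[
(n^i_s+h^i_s)-(n^i_t+h^i_t),
\]
which is at most $0$ for a follower and at most $-1/q$ for a best-responder. This proves (c). The values of $\Phi$ lie in an interval of length $|\E|+(q-1)\sum_id_i=(2q-1)|\E|$, which gives the bound on the number of switches.

If (b) holds and $\F$ equilibrates on its own, then after their last switch the best-responders act as stubborn agents, so the followers also stop switching. By persistence, the final state is an equilibrium. Conversely, if all mixed $\F$-networks equilibrate, then (a) holds, and $\F$ equilibrates on its own by Lemma~\ref{lem:stubborn}.
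\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
The first claim follows from Lemma~\ref{lem:pump} and Proposition~\ref{prop:trap}. Together with Lemma~\ref{lem:stubborn}, it gives the ``only if'' part of the second. For the ``if'' part, take $\Phi$ from Theorem~\ref{th:main}(c), and go from the given state to a reachable state with the least $\Phi$. No best-responder tends to switch at any state reachable from there. As $\F$ equilibrates almost surely on its own, some sequence of follower activations leads to a state at which no follower tends to switch either.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:imitation}]
(a) By Example~\ref{ex:imitation}, Theorem~\ref{th:main}(c) holds with zero biases for the imitators. Once $\Phi$ has become constant, every switch is made by an imitator of degree two, going from the strategy $s$ of one neighbor $j$ to the strategy $t$ of its other neighbor $i$, with $u_i>u_j$. Let $a_k$ be the number of neighbors that agree with agent $k$, and define
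\[
\Psi(\x)=\sum_{k\in\N}\Bigl[\ \sum_{a=1}^{a_k}\varphi_k(x_k,a)-\varphi_k(x_k,1)\Bigr].
\]
The term of the switching imitator is zero before and after the switch. The term of $j$ falls by $\varphi_j(s,a_j)=u_j$, and the term of $i$ rises by $\varphi_i(t,a_i+1)>u_i$, by (P1). No other term changes. So $\Psi$ strictly increases, only finitely many switches occur, and the final state is an equilibrium by persistence.

(b) By Example~\ref{ex:imitation} and Lemma~\ref{lem:pump}, imitation of degree $d$ has a forced pump. Apply Propositions~\ref{prop:cycle} and~\ref{prop:trap}. All neighbors of imitators are probes and have the same degree. Replacing the common matrix by any other pure coordination matrix therefore changes their utilities by a common increasing affine map, and alters no agent's decision.
\end{proof}

\begin{remark}
Neither hypothesis of Theorem~\ref{th:trap} can be dropped. For $q=2$, networks of imitators and best-responders equilibrate almost surely \cite[Theorem 2]{sakhaei}. For $q=3$, consider the rule of degree two that chooses $\B$ at the profile $(\A,\A)$, $\A$ at $(\B,\B)$, and $\Cs$ elsewhere, except that it never leaves $\Cs$. It is neither decisive nor a better response. Within a closed communicating class of states, a follower not playing $\Cs$ sees only $(\A,\A)$ or $(\B,\B)$. Its profile is then constant, so it could not undo a switch, and hence makes none. Only best-responders can switch in the class, and each such switch lowers $\Phi$. So the class is a single equilibrium, and all mixed networks equilibrate almost surely.
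\end{remark}

\section{Conclusion}
Among local rules whose switches survive small perturbations of the utilities, the ones that always let coordinating best-responders settle are exactly the better responses with a fixed bias. The section count of \cite{source}, extended to general graphs and corrected by the biases, accounts for all of them. Imitation fails the test from degree three on, even with identical payoffs. With two strategies, random activation repairs this failure. With three or more it does not, for imitation or for any other decisive rule that fails the test.

The networks we construct are large and contain best-responders of high degree, and we do not know which further rules become safe on lattices or planar graphs. We have also not classified the indecisive rules under random activation, or the ways of breaking ties that equilibrate on their own. Finally, the question can be asked with the roles reversed: which rules can be added to a population of imitators?

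\section*{Appendix}
\begin{lemma}\label{lem:paths}
A finite digraph with arc lengths $\ell$, parallel arcs allowed, has no cycle of negative length if and only if some function $h$ satisfies $h(v)\le\ell+h(v')$ for every arc $v\to v'$ of length $\ell$. One may take $h(v)$ to be the least length of a simple path starting at $v$, the empty path included.
\end{lemma}
\begin{proof}
Summing the inequalities around a cycle shows that its length is nonnegative. Conversely, without negative cycles, the stated $h(v)$ is also the least length of a walk from $v$. Prefixing an arc $v\to v'$ to a shortest walk from $v'$ gives the inequality.
\end{proof}

\begin{lemma}\label{lem:idle}
Idle moves can be inserted into the first lap so that the conditions listed before \eqref{eq:twist} hold.
\end{lemma}
\begin{proof}
For $q=2$, put an idle move between any two moves and two opposite idle moves at each end. If the length is even, add one more in the middle.

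For $q\ge3$, we have $\langle\e_b-\e_a,\e_{b'}-\e_{a'}\rangle=1$ when the ordered pairs $(a,b)$ and $(a',b')$ agree in exactly one position. Call such directions adjacent. The directions on any three strategies form the hexagon
\[
(\A,\B),\ (\A,\Cs),\ (\B,\Cs),\ (\B,\A),\ (\Cs,\A),\ (\Cs,\B),
\]
and it follows that the graph of all directions is connected. Begin with any idle move $\dir_1$. Using idle moves, walk in this graph through the directions of the given moves in order and then to $-\dir_1$, with at least one idle move in each gap. Omitting the final vertex $-\dir_1$ leaves the lap, and the walk has $L$ edges. For $q=3$, opposite directions are antipodal on the hexagon, so $L$ is odd. For $q\ge4$, three pairs with the same first entry form a triangle, so a detour can correct the parity. In all cases $L\ge5$, as the lap contains a pull and a lock.
\end{proof}

\begin{lemma}\label{lem:stubborn}
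Given a network and an initial state, each stubborn agent can be replaced by best-responders that never switch, without changing what any follower observes.
\end{lemma}
\begin{proof}
Let the stubborn agent $i$ play $s$. Join it to a new clique of $m\ge3$ pure coordination best-responders playing $s$, and make it a best-responder. By \eqref{eq:coord}, for large $m$ its unique best response is always $s$, and the clique never switches. Adding $-m\pi^i_{ss}/(d_i+m)$ to every entry of its matrix restores its original utility and does not affect its best response.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{pnas} P. Ramazi, J. Riehl, and M. Cao, ``Networks of conforming or nonconforming individuals tend to reach satisfactory decisions,'' \emph{Proceedings of the National Academy of Sciences}, vol. 113, no. 46, pp. 12985--12990, 2016.
\bibitem{lower} P. Ramazi, J. Riehl, and M. Cao, ``The lower convergence tendency of imitators compared to best responders,'' \emph{Automatica}, vol. 139, 110185, 2022.
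\bibitem{le} H. Le and P. Ramazi, ``Heterogeneous mixed populations of best-responders and imitators: Equilibrium convergence and stability,'' \emph{IEEE Transactions on Automatic Control}, vol. 66, no. 8, pp. 3475--3488, 2021.
\bibitem{aghaeeyan} A. Aghaeeyan and P. Ramazi, ``From discrete to continuous mixed populations of conformists, nonconformists, and imitators,'' arXiv:2602.01492, 2026.
\bibitem{arditti} L. Arditti, G. Como, F. Fagnani, and M. Vanelli, ``Equilibria and learning dynamics in mixed network coordination/anti-coordination games,'' arXiv:2109.12692, 2021.
\bibitem{sakhaei} N. Sakhaei, Z. Maleki, and P. Ramazi, ``Equilibration analysis and control of coordinating decision-making populations,'' arXiv:2201.04185, 2022.
\bibitem{source} N. Hasheminejad and P. Ramazi, ``Equilibration of coordinating imitation and best-response dynamics,'' arXiv:2306.03243, 2023.
\bibitem{khong} S. Z. Khong and A. van der Schaft, ``Converse passivity theorems,'' arXiv:1701.00249, 2017.
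\bibitem{mabrok} M. A. Mabrok and J. S. Shamma, ``Passivity analysis of higher order evolutionary dynamics and population games,'' arXiv:1609.04952, 2016.
\bibitem{abdelraouf} H. Abdelraouf, V. Gupta, and J. S. Shamma, ``Stabilization limits of payoff-based higher-order replicator dynamics,'' arXiv:2608.15308, 2026.
\bibitem{gmw} R. Gopalakrishnan, J. R. Marden, and A. Wierman, ``Potential games are necessary to ensure pure Nash equilibria in cost sharing games,'' \emph{Mathematics of Operations Research}, vol. 39, no. 4, 2014.
\bibitem{afriat} S. N. Afriat, ``The construction of utility functions from expenditure data,'' \emph{International Economic Review}, vol. 8, no. 1, 1967.
\bibitem{rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{Journal of Mathematical Economics}, vol. 16, no. 2, 1987.
\bibitem{duersch} P. Duersch, J. Oechssler, and B. C. Schipper, ``Unbeatable imitation,'' \emph{Games and Economic Behavior}, vol. 76, no. 1, 2012.
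\bibitem{apt} K. R. Apt, S. Simon, and D. Wojtczak, ``Coordination games on directed graphs,'' in \emph{Proceedings of TARK}, 2015.
\bibitem{govaert} A. Govaert, P. Ramazi, and M. Cao, ``Rationality, imitation, and rational imitation in spatial public goods games,'' \emph{IEEE Transactions on Control of Network Systems}, vol. 8, no. 3, 2021.
\end{thebibliography}

\end{document}
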